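# Federated Monitoring of Low-Rank Units with Random Features: Near-Minimax Regret with $O(N\log T)$ Messages

Claude

*Autonomous unpublished manuscript*

**Abstract.** A server monitors $M$ of $N$ units in each of $T$ trials. Rewards are linear in $p$ features, and the units' coefficient vectors span at most $K$ dimensions. For this problem Kosolwattana, Wang, Al Kontar and Lin bound the regret by $\tilde O(K(N+p)\sqrt T)$ and the communication cost by $O(NKp\log T)$. We show that for independent, identically distributed features, with any bounded log-concave law for each unit, $O(N\log T)$ messages suffice for a regret with leading term
$$\tilde O\Big(\sqrt{T\big(MK(N+p)+N\sqrt{Mp\min\{K^2,M\}}\big)}\Big).$$
No initialization, incoherence or conditioning assumption is needed. A lower bound, valid also for centralized algorithms, matches this up to logarithms and a factor of at most $K^{1/4}$. For fixed rank and $p=N$, the minimax regret over long horizons is therefore $\tilde\Theta(M^{1/4}N^{3/4}\sqrt T)$. The earlier guarantees known to us are of order $N\sqrt T$ or larger.

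## I. Introduction

A clinic that follows many patients can examine only a few in each cycle. It must learn whom to examine from the examinations themselves, while the records stay with local providers. Kosolwattana et al. [1] model this as a linear bandit in which units share a rank-$K$ representation. Their FCOM algorithm combines alternating least squares, upper confidence bounds (UCB) and event-triggered communication.

Their main theorem leaves room in three places. It relies on geometric convergence of alternating least squares, which is a local property. Its regret bound does not decrease when fewer units are monitored. Its message count grows with the number $Kp$ of shared parameters.

The model has about $D=K(N+p)$ parameters, and $MT$ rewards are observed, so one might hope for regret $\sqrt{MDT}$. The obstacle is that a low-rank fit controls only the total error over the population. That error may sit on the few units most worth monitoring, and the server does not know which these are.

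We address this by testing the fit. Detecting that a group of units is badly fitted takes much less data than fitting it well. The server scans all groups of at most $M$ units, accepts the estimates that pass, and redirects monitoring to the rest. The cost of detection adds a second term to the regret, and we show that such a term is unavoidable.

Our contributions are as follows.

- For stationary random features we prove the regret bound in the abstract, with a factor $Kp$ fewer messages than [1] (Theorem 1).
- We prove a lower bound with the same dependence on $N,M,p,T$, up to logarithms. It also has the same dependence on $K$ when $M\le K$, when $K^2\ge p$, or when a constant fraction of the units is monitored (Theorem 2).
- For features whose law changes over time we obtain the same rate when $M\le K^2$, and a weaker one otherwise (Theorem 3).

These gains use an assumption on the features that [1] does not make, and our server step is not polynomial-time.

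## II. Related work

### A. Online monitoring

The centralized problem was introduced in [2]. It can be treated as a linear bandit of dimension $Np$. For $M=1$ this gives regret $\tilde O(\sqrt{NpT})$ with features fixed in advance [3], and a further factor $N^{1/4}$ with adaptive features [4]. Reductions to regression exploit the rank and give $\tilde O(\sqrt{NDT})$ for $M=1$ [5], [6]. Their recent extension to semi-bandits gives $\tilde O(\sqrt{MNDT})$ [7]. None of these bounds is below $N\sqrt T$ when $p=N$.

In multi-task representation learning [8], [9], every task is played in every round, so there is no question of which tasks to observe. Jedra et al. [10] obtain a three-quarter power of the dimension for low-rank contextual bandits. Their contexts are one-hot and common to all arms, and their bound depends on incoherence and conditioning.

Several of our tools are borrowed. Estimating the error of a fit by chi-square statistics is the basis of adaptive confidence balls [11], and such confidence sets guide sampling in [12]. Splitting Gaussian data by adding noise is described in [13]. The induction over epochs follows [6], and exploring with bonuses that ignore current rewards follows [14]. What we add is the group-wise certification of a low-rank fit, its use in selecting $M$ units, and the resulting rates.

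### B. Federated online learning

Distributed linear bandits with logarithmic communication were developed for a common model in [15] and for mixed models in [16]. Like FCOM, these methods communicate when a determinant has grown, so their message counts scale with the dimension. Our schedules depend on sample counts and test outcomes, and their message counts involve neither $p$ nor $K$.

## III. Method

### A. Problem statement

Let $N\ge2$, $M\le N$ and $K\le\min\{N,p\}$. In trial $t$, unit $i$ sees $x_{it}\in\mathbb R^p$ and reports a score. The server monitors the set $A_t$ of the $M$ units with the highest scores. Each $i\in A_t$ observes
$$y_{it}=\beta_i^\top x_{it}+\epsilon_{it}.$$
The noises are independent $N(0,1)$ variables, independent of the features. We assume $\|x_{it}\|\le1$, $\|\beta_i\|\le1$ and $\operatorname{rank}[\beta_1,\dots,\beta_N]\le K$.

For a feature profile $x=(x_1,\dots,x_N)$ and a set $A$ of size $M$, define the gap and the regret by
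$$g(A;x)=\max_{|A'|=M}\sum_{i\in A'}\beta_i^\top x_i-\sum_{i\in A}\beta_i^\top x_i,\qquad R(T)=\sum_{t\le T}g(A_t;x_t).$$
The communication cost $C(T)$ counts messages that carry statistics or estimates. As in [1], the per-trial scores and selections are not counted.

**Assumption 1.** The profiles $x_t=(x_{it})_i$ are independent over $t$. Unit $i$ knows a matrix $S_i$ of full column rank, with $\|S_i\|\le1$, such that $x_{it}=S_iz_{it}$. For a known $L\ge1$, all $i,t,k$, and every orthogonal projection $\Pi$ of rank $k$,
$$\mathbb E\exp\Big(\big|\|\Pi z_{it}\|-\sqrt k\big|/L\Big)\le2.\tag{1}$$

We call the features *stationary* if the profiles are also identically distributed. Within a trial, the units' features may be arbitrarily dependent, or even equal.

In the stationary case one takes $S_iS_i^\top=\mathbb E x_{it}x_{it}^\top$, which may be singular and may differ between units. Then (1) is concentration of a convex Lipschitz function. It holds with $L=O(1)$ if $z_{it}$ has independent coordinates bounded by an absolute constant, by Talagrand's inequality [17]. It holds with $L=O(\sqrt{\ln 2p})$ for every log-concave law. Indeed, isotropic log-concave laws have Poincaré constant $O(\ln 2p)$ [18], which implies exponential concentration [17].

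Throughout, $C$ and $c$ denote absolute constants. For $\delta\in(0,1)$ and a large absolute constant $C_0$, put
$$\ell=\ln(3NpT/\delta),\quad a=7L\ell,\quad h=\lceil16a^2\rceil,\quad n_0=\lceil hp^{3/2}\rceil,$$
$$\Lambda=MD+N\sqrt{Mp\min\{K^2,M\}},\qquad \Gamma=C_0\ell\Lambda/N.$$

### B. Federated monitoring with certified estimates

#### 1) Representation learning-based modeling

Write $\beta_i=Qc_i$, where $Q\in\mathbb R^{p\times K}$ has orthonormal columns and $\|c_i\|\le1$. Let $\mathcal Q$ and $\mathcal C$ be minimal $1/(NT)$-nets of the operator-norm unit ball of $\mathbb R^{p\times K}$ and of the unit ball of $\mathbb R^K$. The candidate models are
$$\mathcal N=\{(Q'c_i')_{i\le N}:Q'\in\mathcal Q,\ c_i'\in\mathcal C\}.$$
Then $\ln|\mathcal C|\le K\ell$ and $\ln|\mathcal N|\le D\ell$. Some $\beta^\circ\in\mathcal N$ has $\|\beta_i^\circ-\beta_i\|\le2/(NT)$ for all $i$.

#### 2) Estimation and certification

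**Step-1 Local update.** For each reward $y$, the unit draws independent $\nu_0,\nu_1,\nu_2\sim N(0,3)$, with average $\bar\nu$, and forms $y^{(s)}=y+\nu_s-\bar\nu$. The three copies have the same mean as $y$ and independent $N(0,3)$ noises. For a batch of samples the unit uploads
$$V_i=\sum xx^\top,\qquad Y_i=(V_i^{+})^{1/2}\sum xy^{(1)},\qquad Y_i'=(V_i^{+})^{1/2}\sum xy^{(2)},$$
where $V_i^+$ is the pseudoinverse. The copy $y^{(0)}$ is used only for Theorem 3.

**Step-2 Global update.** Given uploads from a set $U$ of units, the server chooses $\tilde\beta\in\mathcal N$ to minimize $\sum_{i\in U}\|Y_i-V_i^{1/2}\tilde\beta_i\|^2$. Denote the unknown errors by
$$e_i=\|\tilde\beta_i-\beta_i\|_{V_i}^2,\qquad e(A)=\sum_{i\in A}e_i.$$
For $A\subseteq U$ with $|A|\le M$, define a family $\mathcal L(A)$ of linear spaces.

- If $K^2\ge M$, it contains the single space $\{(V_i^{1/2}\theta_i)_{i\in A}:\theta_i\in\mathbb R^p\}$.
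- If $K^2<M$, it contains $\{(V_i^{1/2}Q'c_i')_{i\in A}:Q'\in\mathbb R^{p\times K}\}$ for each $(c_i')\in\mathcal C^A$.

With $Y_A'=(Y_i')_{i\in A}$, the server estimates $e(A)$ by
$$Z(A)=\sum_{i\in A}\|Y_i'-V_i^{1/2}\tilde\beta_i\|^2-\min_{F\in\mathcal L(A)}\big\{\operatorname{dist}(Y_A',F)^2+3\dim F\big\}.\tag{2}$$

#### 3) Monitoring strategy design

A unit's samples are biased by the selection rule and may cover some directions poorly. The unit tracks these directions as follows. At a *checkpoint* it has a batch of $n\ge n_0$ samples. It lets $\Pi$ project onto the eigenvectors of $\sum zz^\top$ with eigenvalues below $n/4$. Until the next checkpoint it uses the width
$$w_{it}(z)=\min\{1,\ 1/n+\|\Pi z\|_{W^{-1}}^2\},\qquad W=I+\sum\Pi z'z'^\top\Pi,\tag{3}$$
where the last sum runs over its samples $z'$ since the checkpoint.

**Algorithm 1.** Set $\hat\beta_i^0=0$ and $J=\lfloor\log_2N\rfloor+1$. In epoch $k=0,1,\dots$, set $U_0=[N]$ and $\lambda_k=\sqrt{2^k\Gamma/N}$. Run the following passes $j=0,\dots,J-1$, each with new batches, and stop after trial $T$.

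1. Cycle through the units for $\lceil N/M\rceil n_0$ trials, so that each has at least $n_0$ samples. Each unit takes a checkpoint now and whenever its batch size doubles.
2. For $2^k$ *scored trials*, use the scores
$$x_{it}^\top\hat\beta_i^k+\lambda_k2^j\,w_{it}(z_{it})\mathbf 1\{i\in U_j\}.$$
3. Apply Step-1 and Step-2 to $U_j$.
4. While the remaining units of $U_j$ contain a set $A$ with $1\le|A|\le M$ and $Z(A)\ge2^j\Gamma$, remove $A$. The removed units form $U_{j+1}$.
5. Tell each unit of $U_j$ the outcome. Each $i\in U_j\setminus U_{j+1}$ is *accepted* and receives $\hat\beta_i^{k+1}=\tilde\beta_i$.

A unit that is never accepted keeps its previous estimate.

For stationary features, the next three statements hold together with probability at least $1-\delta$. All proofs are in the Appendix. The first statement says that no selection rule can starve more than $h$ directions.

**Lemma 1.** For every unit $i$ and every set $I$ of $n\ge n_0$ trials, $\sum_{t\in I}z_{it}z_{it}^\top$ has norm at most $hn$ and fewer than $h$ eigenvalues below $n/4$.

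**Lemma 2.** In every completed pass $j$, we have $|U_{j+1}|\le N/2^{j+1}$. Every set $A$ of at most $M$ units accepted in that pass has $e(A)\le3\cdot2^j\Gamma$. In particular, every unit is accepted in each completed epoch.

Together they control the prediction error of all candidate sets, relative to their gaps. Define
$$\xi_k(x)=\max_{|A|=M}\Big\{\sum_{i\in A}|x_i^\top(\hat\beta_i^k-\beta_i)|-\tfrac12g(A;x)\Big\}\in[0,2M].$$

**Proposition 1.** For every epoch $k$ that is started, $\mathbb E_x\xi_k(x)\le Ch\ell^2\sqrt{N\Gamma/2^k}$, where $x$ is a fresh profile.

### C. Regret analysis

**Theorem 1.** For stationary features satisfying Assumption 1, with probability at least $1-\delta$, Algorithm 1 has
$$R(T)\le CL^2\ell^5\Big(\sqrt{T\big(MK(N+p)+N\sqrt{Mp\min\{K^2,M\}}\big)}+Np^{3/2}\Big)$$
and $C(T)\le4N\log_2(4T)$.

The first term under the root pays for estimating the model. The second pays for locating badly fitted units. The additive term comes from the forced samples and depends on $T$ only through $\ell$.

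Since $\Lambda\le2ND$, the leading term improves on the bound $\tilde O(D\sqrt T)$ of [1] by a factor of order at least $\sqrt{K(1+p/N)}$, up to logarithms, for the feature laws described above. The gain is larger when monitoring is scarce. For $M=1$ and fixed $K$, the leading terms compare as follows.

| Method | Regret, without logarithms | At $p=N$ |
|---|---|---|
| FCOM [1] | $(N+p)\sqrt T$ | $N\sqrt T$ |
| SupLinUCB [3] | $\sqrt{NpT}$ | $N\sqrt T$ |
| Regression reductions [5]–[7] | $\sqrt{N(N+p)T}$ | $N\sqrt T$ |
| Theorem 1 | $\sqrt{(N\sqrt p+p)T}$ | $N^{3/4}\sqrt T$ |

Each of our messages holds $O(p^2)$ numbers, against $O(K^2p^2)$ in FCOM.

**Theorem 2.** Let $2\le K\le\min\{N,p\}$, $M\le3N/4$ and $T\ge C(Np)^3$. For every algorithm, even a centralized one that knows the feature law, there is a stationary instance satisfying Assumption 1 with $L\le C$ on which
$$\mathbb ER(T)\ge\frac{c}{(\ln T)^{1/4}}\sqrt{T\big(MK(N+p)+N\sqrt{Mp\min\{K,M\}}\big)}.$$

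So the parameter-counting rate $\sqrt{MDT}$ is not attainable in general. Apart from logarithms, Theorems 1 and 2 differ by at most $K^{1/4}$. They agree if $M\le K$, or if $MD$ dominates $\Lambda$. The latter covers $K^2\ge p$ and the monitoring fractions of 33% and 66% used in [1].

**Time-varying features.** Without stationarity we certify units one at a time, which leads to an event-triggered UCB method.

**Algorithm 2.** Each unit collects disjoint batches of sizes $n_0,2n_0,4n_0,\dots$, the first by cycling through the units. The server keeps a distribution $\pi$ on $\mathcal N$, initially uniform. Let $C_1$, and then $C_2$, be large absolute constants. When unit $i$ completes a batch:

1. It uploads $(V_i,Y_i,Y_i')$ and takes a checkpoint on that batch.
2. The server multiplies $\pi(\theta)$ by $\exp(-\|Y_i-V_i^{1/2}\theta_i\|^2/12)$ and normalizes. It returns $\tilde\beta_i=\mathbb E_\pi\theta_i$ and
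$$r=2\big(\|Y_i'-V_i^{1/2}\tilde\beta_i\|^2-3\operatorname{rank}V_i\big)_++C_1\ell\sqrt p.$$
3. During its next batch the unit maintains $v=W^{-1}\sum\Pi z\,(y^{(0)}-x^\top\tilde\beta_i)$. Its score is the prediction $x_{it}^\top\tilde\beta_i+v^\top\Pi z_{it}$, clipped to $[-1,1]$, plus $C_2\sqrt{hr\,w_{it}(z_{it})}$.

**Theorem 3.** Under Assumption 1 alone, with probability at least $1-\delta$, Algorithm 2 has
$$R(T)\le CL^2\ell^4\Big(\sqrt{MT(D+N\sqrt p)}+Np^{3/2}\Big),\qquad C(T)\le2N\log_2(2T).$$

For $M\le K^2$ this is the rate of Theorem 1.

## IV. Conclusions & future work

For stationary features satisfying Assumption 1 and fixed rank, we have determined the long-horizon minimax regret of collaborative monitoring up to logarithms. It is attained with $O(\log T)$ messages per unit on average. The study is theoretical and leaves three questions open: closing the factor $K^{1/4}$, making the fit and the scan efficient, and finding the rate for arbitrary feature sequences fixed in advance.

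## Appendix

In the upper bounds we may assume $n_0\le T$, since otherwise $R(T)\le2Nn_0$. Call an event *likely* if it fails with probability at most $e^{-3\ell}$. Each upper bound uses at most $20NT$ likely events, so they hold together with probability at least $1-\delta$.

We use three standard facts, with $u\ge1$.

**(F1)** Let $\zeta\sim N(0,3I)$, let $v$ be fixed, and let $P$ be a projection of rank $d$. With probability at least $1-4e^{-u}$, we have $|2v^\top\zeta|\le\frac12\|v\|^2+12u$ and $|\|P\zeta\|^2-3d|\le6(\sqrt{du}+u)$ [19].

**(F2)** Let $X_t\in[0,B]$ be adapted, with conditional means $\bar X_t$. Each of $\sum\bar X_t\le2\sum X_t+2Bu$ and $\sum X_t\le2\sum\bar X_t+2Bu$ holds with probability at least $1-e^{-u}$. This follows from $e^{-s}\le1-s/2$ and $e^s\le1+2s$ on $[0,1]$.

**(F3)** Let $W_t=I+\sum_{s<t}v_sv_s^\top$. Then $\sum_{s<t}\min\{1,\|v_s\|^2_{W_s^{-1}}\}\le2\ln\det W_t$. If $v_s$ is predictable and $\zeta_s$ is conditionally $N(0,3)$, then with probability at least $1-e^{-u}$, $\|\sum_{s<t}v_s\zeta_s\|^2_{W_t^{-1}}\le3\ln\det W_t+6u$ for all $t$ [20].

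Finally, (1) with $k=1$ gives, for fixed $v$,
$$\Pr\big((v^\top z_{it})^2>h\|v\|^2\big)\le e^{-3\ell}.\tag{4}$$

### A. Proof of Lemma 1

This proof does not use stationarity. Fix a unit and drop its index. By (1), it is likely that $\|z_t\|\le\sqrt p+5L\ell$ for all $t$.

For a matrix $O$ with $k$ orthonormal columns, put $X_t=|\|O^\top z_t\|-\sqrt k|/L$. Then $\mathbb Ee^{(X_t-\ell)_+}\le1+2/T$, so $\mathbb E\exp\sum_t(X_t-\ell)_+\le e^2$. Such matrices have a $1/p$-net in operator norm of size at most $e^{kp\ell}$. Hence it is likely that $\sum_t(X_t-\ell)_+\le7kp\ell$ for all $k$ and all net points. Moving $O$ by $1/p$ changes $\|O^\top z_t\|$ by at most $6L\ell$. So for every $O$,
$$\sum_{t\le T}\Big(\big|\|O^\top z_t\|-\sqrt k\big|-a\Big)_+\le akp.\tag{5}$$

Let $G=\sum_{t\in I}z_tz_t^\top$. For a unit vector $v$,
$$(v^\top z_t)^2\le2(1+a)^2+2\|z_t\|(|v^\top z_t|-1-a)_+ .$$
With (5) and $\|z_t\|\le2a\sqrt p$, this gives $v^\top Gv\le8a^2n+4a^2p^{3/2}\le hn$.

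For $k=h$, (5) gives
$$\sum_{t\in I}\|O^\top z_t\|\ge n(\sqrt h-a)-ahp\ge n\sqrt h/2,$$
because $a\le\sqrt h/4$ and $n\ge hp$. By Cauchy–Schwarz, $\operatorname{tr}(O^\top GO)\ge nh/4$. Thus $G$ cannot have $h$ eigenvalues below $n/4$. ∎

In (3) we therefore have $\operatorname{rank}\Pi<h$ and $\|W\|\le1+hT$. By (F3), over the at most $2n$ samples that follow a checkpoint,
$$\sum w_{it}(z_{it})\le2+2h\ln(1+hT)\le Ch\ell.\tag{6}$$

### B. Proof of Lemma 2

Selections within a pass do not use that pass's rewards. Condition on the past and on the features of the pass. With $\mu_i=V_i^{1/2}\beta_i$, we then have $Y_i=\mu_i+\zeta_i$ and $Y_i'=\mu_i+\zeta_i'$. The noises are independent and distributed as $N(0,3I)$ on the range of $V_i$.

*The fit.* For $\theta\in\mathcal N$ let $d_\theta=(V_i^{1/2}(\theta_i-\beta_i))_{i\in U_j}$. The fit minimizes $\|d_\theta\|^2-2d_\theta^\top\zeta$. By (F1), it is likely that $|2d_\theta^\top\zeta|\le\frac12\|d_\theta\|^2+CD\ell$ for all $\theta$. Since $\|d_{\beta^\circ}\|^2\le4$, for large $C_0$ we obtain
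$$e(U_j)\le CD\ell\le N\Gamma/(4M).\tag{7}$$

*The test.* Condition also on $(Y_i)_i$. Let $P$ project onto $F\in\mathcal L(A)$, let $b=(I-P)\mu_A$, and let $v=(V_i^{1/2}(\beta_i-\tilde\beta_i))_{i\in A}$. Expanding (2) shows that $Z(A)$ is the maximum over $F$ of
$$\|v\|^2+2v^\top\zeta_A'-\|b\|^2-2b^\top\zeta_A'+\big(\|P\zeta_A'\|^2-3\dim F\big).$$
Here $\|v\|^2=e(A)$, and some $F$ has $\|b\|^2\le4$.

Apply (F1) to all pairs $(A,F)$. If $K^2\ge M$, then $\dim F\le Mp$, and $u=CM\ell$ covers the union bound. Otherwise $\dim F\le Kp$, and $u=CKM\ell$ suffices. In both cases
$$\sqrt{u\dim F}+u\le C\ell\big(\sqrt{Mp\min\{K^2,M\}}+KM\big)\le C\ell\Lambda/N.$$
For large $C_0$ it is therefore likely that, for all $A$,
$$|Z(A)-e(A)|\le e(A)/2+\Gamma/4.$$

A set of at most $M$ accepted units has $Z(A)<2^j\Gamma$, and hence $e(A)\le3\cdot2^j\Gamma$. A removed set has $e(A)\ge2^{j-1}\Gamma$. The removed sets are disjoint and have at most $M$ members each, so (7) gives $|U_{j+1}|\le N/2^{j+1}$. Finally, $N/2^J<1$. ∎

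### C. Proof of Proposition 1

Fix a scored trial $t$ in pass $j$ of epoch $k$. For any profile $x$, let $A_t(x)$ be the set that would be selected. Let
$$\phi_t(A;x)=\lambda_k2^j\sum_{i\in A\cap U_j}w_{it}(z_i),\qquad \phi_t^*(x)=\phi_t(A_t(x);x).$$
Compare the total scores of $A$ and $A_t(x)$, and apply the definition of $\xi_k$ to both sets. For all $|A|=M$ this gives
$$\phi_t(A;x)+\tfrac12g(A_t(x);x)\le\phi_t^*(x)+\tfrac32g(A;x)+2\xi_k(x).\tag{8}$$

A unit has at most $C\ell$ checkpoints in a pass, and $2^j|U_j|\le N$. By (6), and then (F2) with $B=\lambda_kN$, the sums over the pass satisfy
$$\sum_t\phi_t^*(x_t)\le Ch\ell^2\lambda_kN,\qquad\sum_t\mathbb E_x\phi_t^*(x)\le Ch\ell^2\lambda_kN.\tag{9}$$
The second inequality uses stationarity.

*Error of one unit.* Suppose epoch $k$ is completed and unit $i$ is accepted in pass $j$. Put $\Delta=S_i^\top(\beta_i-\hat\beta_i^{k+1})$, so that $\|\Delta\|\le2$. Let $n,\Pi,W$ be the quantities in (3) at any scored trial $t$ of that pass, and let $\Delta'=(I-\Pi)\Delta$.

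The sum of $(\Delta^\top z)^2$ over the unit's whole batch is $e_i$. By the definition of $\Pi$, we get $\|\Delta'\|^2\le4e_i/n$. At time $t$ the batch has at most $2n$ samples, so Lemma 1 gives
$$\|\Pi\Delta\|_W^2\le4+2e_i+4hn\|\Delta'\|^2\le Ch(1+e_i).$$
For a fresh $z_i$, bound $\Delta'^\top z_i$ by (4) and $\Delta^\top\Pi z_i$ by Cauchy–Schwarz. Also $|\Delta^\top z_i|\le2$ always. Outside an event of probability $e^{-3\ell}$,
$$(\Delta^\top z_i)^2\le Ch(1+e_i)\,w_{it}(z_i).\tag{10}$$
Profiles that violate (10) for some $i,t$ contribute at most $2MNTe^{-3\ell}\le1/T$ to $\mathbb E_x\xi_{k+1}$.

*Error of a set.* Take any other profile and any $|A|=M$. Let $A^{(j)}$ be the part of $A$ accepted in pass $j$. Lemma 2 and $M\le\Gamma$ give $\sum_{i\in A^{(j)}}(1+e_i)\le4\cdot2^j\Gamma$. By (10) and Cauchy–Schwarz, for each scored trial $t$ of pass $j$,
$$\sum_{i\in A^{(j)}}|x_i^\top(\hat\beta_i^{k+1}-\beta_i)|\le\sqrt{\frac{Ch\Gamma\,\phi_t(A;x)}{\lambda_k}}\le\frac{\phi_t(A;x)}{8J}+\frac{ChJ\Gamma}{\lambda_k}.$$
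Average over the trials of the pass, sum over $j$, and apply (8). The resulting coefficient of $g(A;x)$ is $3/16<1/2$. Hence
$$\xi_{k+1}(x)\le\tfrac14\xi_k(x)+\tfrac18\operatorname{avg}_t\phi_t^*(x)+ChJ^2\Gamma/\lambda_k,$$
where the average is over the scored trials of the epoch. By (9) and $J\le C\ell$,
$$\mathbb E_x\xi_{k+1}\le\tfrac14\mathbb E_x\xi_k+Ch\ell^2\sqrt{N\Gamma/2^k}.$$
Induction from $\xi_0\le M\le\sqrt{N\Gamma}$ finishes the proof. ∎

### D. Proof of Theorem 1

There are at most $\log_2(4T)$ epochs, and the last satisfies $J2^k\le2T$. The forced trials cost at most $4Nn_0$ per pass, and so at most $C\ell^2Nn_0$ in total.

In a scored trial, (8) with an optimal $A$ gives $g(A_t;x_t)\le2\phi_t^*(x_t)+4\xi_k(x_t)$. By (9), Proposition 1 and (F2), the scored trials cost at most
$$Ch\ell^2J\sum_k\sqrt{N\Gamma2^k}+CM\ell\le Ch\ell^2\sqrt{JN\Gamma T}\le CL^2\ell^5\sqrt{\Lambda T}.$$
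An epoch uses $2\sum_j|U_j|\le4N$ messages. ∎

### E. Proof of Theorem 2

We use two priors. In both, the vectors $\theta$ are independent $N(0,\varepsilon^2I_d/d)$, and the vectors $s_{it}$ are independent and uniform on $\{\pm1\}^d$. Thus $\theta^\top s_{it}\sim N(0,\varepsilon^2)$. Each unit's whitened features will have independent coordinates bounded by 3, so Assumption 1 holds with $L\le C$. In both priors $\varepsilon^2\le Np/T$. Hence $\varepsilon\le c/(Np)$, with $c$ as small as we wish.

**Estimation term.** Let $M_0=\min\{M,N-M\}\ge M/3$. In each trial, assign offsets uniformly at random: $o_{it}=3$ to $M-M_0$ units, $o_{it}=2$ to $2M_0$ units, and $o_{it}=1$ to the rest.

Draw $H$ vectors $\theta$ and distribute them among the units as evenly as possible. Write $\theta_{(i)}$ for the vector of unit $i$. Padding with zeros, set
$$x_{it}=\big(o_{it}/6,\ s_{it}/(2\sqrt d)\big),\qquad\beta_i=\big(1/2,\ 2\sqrt d\,\theta_{(i)}\big).$$
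The rank is at most $K$ for both $(H,d)=(N,K-1)$ and $(H,d)=(K-1,p-1)$. Choose the pair with the larger product, so that $Hd\ge D/8$. Let $\varepsilon^2=Hd/(200MT)$.

Posteriors are Gaussian. Suppose a vector has been sampled $n$ times, with Gram matrix $G=\sum ss^\top$. Its posterior mean satisfies
$$\mathbb E\|\hat\theta\|^2=\mathbb E\operatorname{tr}\Big[\frac{\varepsilon^2}dI-\Big(\frac d{\varepsilon^2}I+G\Big)^{-1}\Big]\le\frac{\varepsilon^4}{d^2}\mathbb E\operatorname{tr}G=\frac{\varepsilon^4\mathbb En}d.$$
Each vector serves at most $2N/H$ units, and there are at most $MT$ samples. So in any trial, $m_i=\hat\theta_{(i)}^\top s_{it}$ satisfies $N^{-1}\sum_i\mathbb Em_i^2\le\varepsilon^2/100$. Each $m_i$ is symmetric and independent of the current offsets.

Subtract the constant $M/6$ from the total reward of the trial. The algorithm's expected reward is then at most
$$\sum_i\mathbb E\Big(\frac{o_{it}-2}{12}+m_i\Big)_+\le\frac{M-M_0}{12}+\frac{M_0\varepsilon}{10}+3N\varepsilon^2,$$
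where we used $(\pm m-1/12)_+\le3m^2$.

A comparator takes all units with offset 3, pairs up those with offset 2, and takes the better unit of each pair. Given the vectors $\theta$, the two perturbations in a pair are independent and centered. Their expected maximum is therefore at least $\frac12\mathbb E|\theta^\top s|=\varepsilon/\sqrt{2\pi}$. The Bayesian regret is at least $cMT\varepsilon\ge c\sqrt{MDT}$.

**Detection term.** Let $\alpha=1/200$ and $\kappa=\lfloor N/M\rfloor$. If $M>Kp$ or $\kappa<\alpha^{-3}$, then $N\sqrt{MKp}\le CMD$ and the first prior suffices. Assume that neither holds.

Form $M$ teams of $\kappa$ units. Form $\lceil M/K\rceil$ disjoint coordinate blocks of size
$$d=\lfloor p/\lceil M/K\rceil\rfloor\ge\tfrac14p\min\{1,K/M\}.$$
Give each team a distinct pair consisting of a block and an index $k\le K$. Its units have features $s_{it}/\sqrt d$ on that block and zero elsewhere. On that block, column $q_k$ of the representation equals $\sqrt d\,\theta$, for the team's own vector $\theta$. Unassigned entries are zero.

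One uniformly chosen member of each team is *active* and has $\beta_i=q_k$. All other units have $\beta_i=0$, and units outside the teams use the first block. The rank is at most $K$. Put
$$n=\lceil T/(\alpha^2\kappa)\rceil\ge d,\qquad\varepsilon^2=\frac{\alpha}{3n}\sqrt{\frac d{\ln T}}.$$

Fix a team. Let $P_i$ be the law of the history when its member $i$ is active, averaged over $\theta$ and the other teams. Let $P_0$ be the law when no member is active. Stop the history at the $n$th sample of $i$.

The two laws differ only in the predictive distribution of that unit's rewards. Under $P_0$ it is $N(0,1)$. Under $P_i$ it is $N(m_t,1+v_t)$, with $m_t=\hat\theta_t^\top s_{it}$ and $v_t\le\varepsilon^2$. Summing over these at most $n$ samples,
$$\mathrm{KL}(P_0\|P_i)\le\tfrac12\mathbb E_0\sum(m_t^2+\varepsilon^4).$$

We have $\|\hat\theta_t\|\le(\varepsilon^2/d)\|\sum sy\|$, and the last sum is a martingale under $P_0$. Doob's inequality gives $\mathbb E_0\max_t\|\hat\theta_t\|^2\le4n\varepsilon^4/d$.

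The algorithm sees $s_{it}$ before deciding whether to sample. However, Hoeffding's inequality gives, conditionally on the preceding trials,
$$\mathbb E_0\big(m_t^2-4\ln T\,\|\hat\theta_t\|^2\big)_+\le4\|\hat\theta_t\|^2/T.$$
Therefore
$$\mathrm{KL}(P_0\|P_i)\le\tfrac12(4n\ln T+4)\frac{4n\varepsilon^4}d+\tfrac12n\varepsilon^4\le\frac{17n^2\varepsilon^4\ln T}d\le2\alpha^2.$$

Let $B_i$ be the event that $i$ reaches $n$ samples while the team has at most $T/\alpha$ samples in total. At most $T/(\alpha n)\le\alpha\kappa$ of these events can occur together. By Pinsker's inequality, $\kappa^{-1}\sum_iP_i(B_i)\le2\alpha$.

At most a fraction $\alpha$ of the teams ever exceed $T/\alpha$ samples. So the active units receive at most $M(n+3\alpha T)\le5\alpha MT$ samples in expectation. By Cauchy–Schwarz, the algorithm's expected total reward is at most $\sqrt{5\alpha}\,MT\varepsilon$.

In each team, a comparator takes the active unit when its mean is positive and another member otherwise. It earns $MT\varepsilon/\sqrt{2\pi}$. The Bayesian regret is at least
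$$MT\varepsilon/5\ge c(\ln T)^{-1/4}\sqrt{TN\sqrt{Mp\min\{K,M\}}}.$$

**Norm constraint.** In either prior, $X=d\sum\|\theta\|^2$ is $\varepsilon^2$ times a chi-square variable with at most $Np$ degrees of freedom. If $X\le1/8$, then all $\|\beta_i\|\le1$. Otherwise $\max_i\|\beta_i\|\le CX^2$. The event $X>1/8$ thus contributes at most $CMT(Np)^2\varepsilon^4$ to the Bayesian regret, which is less than half of the bounds above. Hence some admissible parameter has the asserted regret. Taking the better of the two priors completes the proof. ∎

### F. Proof of Theorem 3

Index the uploads by $m$, in processing order. Copies 1 and 2 of a batch affect nothing before it is uploaded. Given its Gram matrix and all earlier uploads, their noise vectors $\zeta_m,\zeta_m'$ are therefore independent Gaussians, as in Appendix B. Let $e_m=\|\tilde\beta_i-\beta_i\|^2_{V_i}$ be the error of the returned estimate on that batch, and let $d_m(\theta)=V_i^{1/2}(\theta_i-\beta_i)$.

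*Total error.* We use the usual potential argument for exponential weights. The update can be written as
$$\pi_m=\pi_{m-1}\exp\big(d_m^\top\zeta_m/6-\|d_m\|^2/12\big)/b_m,$$
with normalizer $b_m$. The variable
$$E_m=\mathbb E_{\pi_{m-1}}\exp\big(d_m^\top\zeta_m/6-\|d_m\|^2/24\big)$$
has conditional mean one. By Jensen's inequality, $E_m=b_m\mathbb E_{\pi_m}e^{\|d_m\|^2/24}\ge b_me^{e_m/24}$.

It is likely that $\prod E_m\le e^{3\ell}$. Since $\sum\|d_m(\beta^\circ)\|^2\le4$, it is also likely that $\sum d_m(\beta^\circ)^\top\zeta_m\ge-C\ell$. Keeping only the contribution of $\beta^\circ$ gives $\prod b_m\ge e^{-C\ell}/|\mathcal N|$. Thus $\sum e_m\le CD\ell$.

By (F1), for large $C_1$, each returned radius is likely to satisfy $e_m+\ell\le r_m\le C(e_m+\ell\sqrt p)$. Each unit uploads at most $\log_2(2T)$ times. This proves the communication bound and gives
$$\sum_mr_m\le C\ell^2(D+N\sqrt p).$$

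*Validity of the scores.* Consider the unit's next batch after an upload $m$ of size $n$. Let $\Delta=S_i^\top(\beta_i-\tilde\beta_i)$ and $\Delta'=(I-\Pi)\Delta$. Then $\|\Delta'\|^2\le4e_m/n$. By (4), in each trial it is likely that $(\Delta'^\top z_{it})^2\le4he_m/n$.

These terms act as a misspecification in the ridge regression that defines $v$. Their squares sum to at most $8he_m$ over the batch. The ridge identity, Lemma 1 and (F3) give
$$\|v-\Pi\Delta\|_W\le2+\sqrt{8he_m}+C\sqrt{h\ell}\le C\sqrt{hr_m}.$$
The clipped prediction is therefore within $C_2\sqrt{hr_mw_{it}(z_{it})}$ of the mean, for large $C_2$. When the width equals one, this follows from clipping.

*Regret.* All scores are upper confidence bounds. So the regret after the initial cycle is at most twice the sum of the monitored units' bonuses. Let $n_m'$ be the number of samples in the batch that follows upload $m$. By (6) and Cauchy–Schwarz,
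$$R(T)\le4Nn_0+C\sum_m\sqrt{hr_m\cdot n_m'h\ell}\le4Nn_0+Ch\sqrt{\ell MT\textstyle\sum_mr_m}.$$
This is the claimed bound. ∎
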